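# Sharp width bounds for excited string insertions and D-branes in neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many neurons are needed to reproduce unintegrated free-boson correlators of excited vertex operators, to fixed accuracy and uniformly over insertions at least $\delta$ apart. The number of insertions and the momenta are bounded, off-shell vertices are included, and each field carries at most $m\ge1$ derivatives. For i.i.d. ridge features with Gaussian output weights and fixed-feature normal ordering, the optimal width is of order $\delta^{-4m}$, although $O(\log^2(1/\delta))$ suffices for tachyons. With Gaussian output weights on arbitrary features the optimum is $\delta^{-2}$. Under a fourth-moment bound on the gradient, it is $\delta^{-2}$ for cosine networks with any parameter law, and $\delta^{-1}$ for one hidden layer with arbitrary random activation profiles. In contrast, three hidden layers with specially chosen activations need only $O(\log(1/\delta))$ neurons, and are exactly Gaussian at any prescribed number of points. We obtain corresponding bounds for neural D$p$-branes with $p\ge1$.

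## 1 Introduction

After gauge fixing, a tree-level bosonic string amplitude is an integral of a free-boson correlator. Exponentials of the embedding field $X^\mu$ give the Koba–Nielsen factor, and the derivatives carried by excited states multiply it by rational functions of the insertion points [1].

Neural network field theory represents such correlators as averages over network parameters [2,3]. Frank and Halverson obtained the tachyon amplitudes from random cosine features [4]. Ageev and Ageeva extended the computation to a $(1,1)$ insertion, normal ordered in the output weights at fixed features, and to D$p$-branes built from images [5]. Both papers send the width $N$ to infinity before removing the cutoff. The subtraction in [5] is exact at finite width, so one may ask how small $N$ can be.

Several results bear on this question. Cutoff-enhanced $1/N$ corrections for independent cosine neurons were computed in [6,7]. Robinson gave a sufficient condition for a joint width and cutoff limit of current modes [8]. Ferko and Mutchler showed that a finite single layer cannot reproduce all correlators of a nontrivial Osterwalder–Schrader field exactly [9]; see also [10]. Jejjala and Robinson constrained the fourth moments of independent neurons on a lattice [11]. To our knowledge, the optimal growth of the width with the cutoff has not been determined.

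We address it in two directions. First, we prove matching lower and upper bounds. Let $\delta$ be the smallest separation at which the correlators must be accurate, and let $m\ge1$ be the highest derivative of $X$ allowed in a vertex. At fixed accuracy, multiplicity and momentum range, the least width has the following order.

| Class | Ensemble | Width |
|---|---|---|
| Ia | i.i.d. ridge features, Gaussian output weights | $\delta^{-4m}$ |
| Ib | i.i.d. cosine neurons with independent uniform phases | $\delta^{-4m}$ |
| II | arbitrary features, Gaussian output weights | $\delta^{-2}$ |
| III | cosine neurons, any joint law | $\delta^{-2}$ |
| IV | one hidden layer, any profiles and joint law | $\delta^{-1}$ |

The last two rows assume $\langle|\nabla X|^4\rangle=O(\delta^{-4})$. The ensemble of [4,5] belongs to both Ia and Ib, and with smooth cutoffs it is optimal there. In particular, no fixed power of the cutoff suffices for all its oscillators.

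Second, we show that the polynomial cost disappears if one gives up both the single hidden layer and the Gaussian output weights. We construct a network of size $O(\log(1/\delta))$ whose correlators, up to a prescribed number of insertions, coincide with those of a regulated Gaussian field.

Our methods have classical sources. Trace inequalities are a standard way to bound rank [12]. We use the Logan–Shepp expansion of ridge functions [13], which also underlies lower bounds for approximating a fixed function [14]. The deep network combines polynomial hashing [15] with multiscale lattice noise in the spirit of [16].

Section 2 defines the ensembles and the accuracy criterion. Section 3 proves the table, section 4 constructs the deep network, and section 5 treats the disk.

## 2 Neural ensembles and their resolution

We set $\alpha'=2$, take a Euclidean target of dimension $D\ge2$, and work in the closed unit disc $\mathbb D$ of a coordinate patch. The free propagator is $\delta^{\mu\nu}G$, where $G(z,w)=-2\log|z-w|$. An *ensemble* is a random smooth map $X:\mathbb C\to\mathbb R^D$ whose derivatives have mean zero and locally bounded fourth moments. We impose momentum conservation and omit the zero mode.

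A *ridge function* is $\sigma(\operatorname{Re}(e^{-i\theta}z))$, with any smooth profile $\sigma$. A *Gaussian readout* and a *cosine network* are, respectively,

$$
X^\mu=\sum_{i=1}^Na_i^\mu f_i(z),\qquad X^\mu=\sum_{i=1}^NA_i^\mu\cos\big(\operatorname{Re}(W_iz)+c_i\big). \tag{2.1}
$$

Here the $a_i^\mu$ are independent standard Gaussians, independent of the real features $f_i$. The classes are as follows.

- **Ia.** Gaussian readouts whose features are i.i.d. ridge functions.
- **Ib.** Cosine networks with i.i.d. triples $(A_i,W_i,c_i)$, where $c_i$ is uniform on $[-\pi,\pi]$ and independent of $(A_i,W_i)$.
- **II.** All Gaussian readouts. The features may form the last hidden layer of a network of any depth.
- **III.** All cosine networks that obey (2.2).
- **IV.** All ensembles that obey (2.2) and in which each $X^\mu$ is a sum of $N$ ridge functions.

The condition in the last two classes says that $\delta$ also serves as the ultraviolet cutoff:

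$$
\langle|\nabla X(z)|^4\rangle\le M\delta^{-4},\qquad z\in\mathbb D. \tag{2.2}
$$

Vertices are generated by the sources

$$
\mathcal J(X)=ip\cdot X(z)+\sum_{k=1}^m\big(\zeta_k\cdot\partial^kX(z)+\tilde\zeta_k\cdot\bar\partial^kX(z)\big),\qquad
[e^{\mathcal J}]=e^{-c_0p\cdot p/2}\frac{e^{\mathcal J(X)}}{\langle e^{\mathcal J(X)}\rangle_*}. \tag{2.3}
$$

The momentum may be complex, and $c_0$ is a renormalization constant. The average $\langle\cdot\rangle_*$ is either the full ensemble average or, for a Gaussian readout, the average over $a$ at fixed features. Our lower bounds hold for both choices.

A *vertex* $V$ is a Taylor coefficient of $[e^{\mathcal J}]$ at $\zeta=\tilde\zeta=0$. Its level $\ell$ is the total number of derivatives. With the fixed-feature average and $p=0$, the coefficient of $\zeta_1^\mu\tilde\zeta_1^\nu$ is the composite $[\partial X^\mu\bar\partial X^\nu]_{\rm ren}$ of [5].

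For a kernel $K$, let $K_{rs}$ be the result of applying $\mathcal J_r$ and $\mathcal J_s$ to its two arguments and contracting the target indices. The free correlators $\langle\cdots\rangle_0$ are generated by $\exp\sum_{r<s}G_{rs}$. At $\zeta=\tilde\zeta=0$ this equals $\mathrm{KN}=\prod_{r<s}|z_r-z_s|^{2p_r\cdot p_s}$.

Fix $m$, $n\ge4$, $P>0$ and $0<\eta\le1/4$. An ensemble **resolves $\delta$** if

$$
\Big|\Big\langle\prod_rV_r(z_r)\Big\rangle-\Big\langle\prod_rV_r(z_r)\Big\rangle_0\Big|\le\eta\,|\mathrm{KN}|\prod_rd_r^{-\ell_r},\qquad d_r=\min_{s\ne r}|z_r-z_s|, \tag{2.4}
$$

for every choice of between $2$ and $n$ vertices in $\mathbb D$ with $d_r\ge\delta$, $|p_r|\le P$ and $\sum_rp_r=0$. The right side is $\eta$ times the size given by power counting. Throughout, $\delta$ is small. Constants $c,C>0$ may depend on $D,m,n,P,\eta,M$, but not on $\delta$, $N$ or the ensemble.

**Necessary conditions.** Let $m\ge1$. At zero momentum the linear vertices receive no subtraction. Since $\partial_z^k\partial_w^kG=(-1)^k(2k-1)!\,(z-w)^{-2k}$, condition (2.4) gives

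$$
(-1)^k\operatorname{Re}\langle\partial^kX^1(z)\,\partial^kX^1(z+\delta)\rangle\ge\tfrac34\delta^{-2k},\qquad1\le k\le m. \tag{2.5}
$$

For the real field $F=(\partial+\bar\partial)X^1$ at $\delta$-separated points, it gives

$$
\big|\langle F(z)F(w)\rangle+2\operatorname{Re}(z-w)^{-2}\big|\le|z-w|^{-2}, \tag{2.6}
$$

$$
|\langle F(z_1)F(z_2)F(z_3)F(z_4)\rangle|\le\frac{16}{d_1d_2d_3d_4}. \tag{2.7}
$$

**A sufficient condition.** Call a kernel $K$ *$\gamma$-accurate* if its partial derivatives of each total order $j\le2m$ obey

$$
|\nabla^j(K-G-c_0)|\le\gamma|z-w|^{-j},\qquad z,w\in\mathbb D,\quad|z-w|\ge\delta. \tag{2.8}
$$

Consider the polydisc $|\zeta_{r,k}^\mu|,|\tilde\zeta_{r,k}^\mu|\le2d_r^k$. Since $d_r\le|z_r-z_s|$ and momentum is conserved, a Gaussian field with such a covariance satisfies there

$$
\Big\langle\prod_r[e^{\mathcal J_r}]\Big\rangle=\exp\Big(\sum_{r<s}G_{rs}+O(\gamma)\Big),\qquad\Big|\exp\sum_{r<s}G_{rs}\Big|\le C|\mathrm{KN}|. \tag{2.9}
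$$

By Cauchy's estimate, any ensemble satisfying (2.9) resolves $\delta$, provided $\gamma$ is a small enough constant. We fix such a $\gamma$.

## 3 Closed-string correlators with excited insertions on the sphere

In sections 3.1–3.3 we take $m\ge1$ and assume that the ensemble resolves $\delta$.

### 3.1 Gaussian output weights

For $1\le k\le m$ define

$$
Z=\frac{X^1+iX^2}{\sqrt2},\qquad O_k=\partial^kZ\,\bar\partial^kZ.
$$

The operator $O_1$ is a zero-momentum graviton vertex. The subtraction in (2.3) is proportional to $\delta^{\mu\nu}$, so it vanishes on this traceless polarization. Introduce

$$
H_k(z,w)=\sum_i\partial^kf_i(z)\,\partial^kf_i(w),\qquad\tilde H_k(z,w)=\sum_i\partial^kf_i(z)\,\bar\partial^kf_i(w).
$$

Then $\mathbb EH_k$ is the two-point function in (2.5). Wick's theorem at fixed features, followed by (2.4), gives

$$
\mathbb E|H_k|^2+\mathbb E|\tilde H_k|^2=\langle O_k(z)\overline{O_k(w)}\rangle\le C|z-w|^{-4k},\qquad|z-w|\ge\delta. \tag{3.1}
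$$

For class II, let $z_1,\dots,z_\nu$ be the points of $2\delta\mathbb Z^2$ with $|z_j|\le1/2$, so that $\nu\ge c\delta^{-2}$. The matrix $T_{jl}=H_1(z_j,z_l+\delta)$ has rank at most $N$. Hence $|\operatorname{tr}T|^2\le N\|T\|_{\rm HS}^2$, where HS denotes the Hilbert–Schmidt norm. Every entry involves two $\delta$-separated points, so (2.5) and (3.1) give

$$
|\mathbb E\operatorname{tr}T|\ge\tfrac34\nu\delta^{-2},\qquad\mathbb E\|T\|_{\rm HS}^2\le C\nu\delta^{-4}\sum_{v\in\mathbb Z+i\mathbb Z}|2v-1|^{-4}.
$$

The sum converges, and therefore

$$
N\ge c\,\delta^{-2}\qquad\text{in class II.} \tag{3.2}
$$

For class Ia, put $u=|\partial^mf_1|^2$. Because the features are i.i.d.,

$$
\mathbb E|H_m(z,w)|^2=N\,\mathbb E[u(z)u(w)]+(1-N^{-1})|\mathbb EH_m(z,w)|^2. \tag{3.3}
$$

Let $U=\int_{|z|\le1/4}u$. The function $u\ge0$ is constant along some direction. Translate the disc of integration by $\pm3/4$ in that direction. This gives two discs in $\mathbb D$, a distance $1$ apart, on each of which $u$ has integral $U$. By (3.1) and (3.3),

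$$
N\,\mathbb EU^2\le\iint_{z,w\in\mathbb D,\ |z-w|\ge1}\mathbb E|H_m(z,w)|^2\le C.
$$

On the other hand, (2.5) implies $\frac N2\mathbb E[u(z)+u(z+\delta)]\ge\frac34\delta^{-2m}$. Integrating over $|z|\le1/8$ gives $N\,\mathbb EU\ge c\delta^{-2m}$. Thus

$$
N\ge\frac{(N\,\mathbb EU)^2}{N\,\mathbb EU^2}\ge c\,\delta^{-4m}\qquad\text{in class Ia.} \tag{3.4}
$$

**A direct check.** In the ensemble of [5], with frequencies uniform on $\epsilon\le|W|\le\Lambda$, one has $|\partial f_1|^2=\frac{\Lambda^2-\epsilon^2}{2N}\sin^2(\operatorname{Re}(Wz)+c)$. The phase average of a product of two such squared sines is at least $1/8$. Applying (3.3) to both $H_1$ and $\tilde H_1$ gives

$$
\langle O_1(z)\overline{O_1(w)}\rangle\ge\frac{(\Lambda^2-\epsilon^2)^2}{16N}
$$

at every separation. This term is invisible in the order of limits used in [5], and fixed-feature normal ordering does not remove it.

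### 3.2 Cosine networks

The bounds in this subsection and the next use only linear vertices. No redefinition of composite operators can evade them.

In class Ib put $U=(A_1^1)^2|W_1/2|^{2m}$. Again (2.5) gives $N\,\mathbb EU\ge c\delta^{-2m}$. Insert $\partial^mX^1$ at $\pm e^{i\theta}$ and $\bar\partial^mX^1$ at $\pm ie^{i\theta}$. The four-point function equals $1-N^{-1}$ times the sum of the three products of two-point functions, plus the single-neuron term

$$
\frac N8\,\mathbb E\Big[U^2\Big(1+\sum_\pm\cos\operatorname{Re}\big(2(1\pm i)e^{i\theta}W_1\big)\Big)\Big].
$$

This is the usual phase average [6,7]. By (2.4), the four-point function and the two-point functions are bounded, so this term is bounded too. Its average over $\theta$ is

$$
\frac N8\,\mathbb E\big[U^2\big(1+2J_0(2\sqrt2|W_1|)\big)\big].
$$

Since $J_0>-0.41$ on the real line, $N\,\mathbb EU^2\le C$. Hence (3.4) also holds in class Ib.

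In class III let $S=\delta\{0,\dots,2h-1\}^2$, with $h=\lfloor1/(8\delta)\rfloor$, and put $\nu=|S|$. By the addition formula, the symmetric matrix $T_{ab}=F(a+b)$, $a,b\in S$, has rank at most $2N$. Therefore

$$
(\operatorname{tr}T^2)^2\le2N\operatorname{tr}T^4.
$$

From (2.6), $\langle F(z)^2+F(z+\delta)^2\rangle\ge2\delta^{-2}$. Pairing horizontal neighbours gives $\langle\operatorname{tr}T^2\rangle\ge\nu^2\delta^{-2}$. Next,

$$
\operatorname{tr}T^4=\sum_{a,a',b,b'}F(a+b)F(a'+b)F(a'+b')F(a+b').
$$

With $v=a'-a$ and $w=b'-b$, the smallest distance between these four points is $\varrho=\min(|v|,|w|,|v+w|,|v-w|)$. Each summand has expectation at most $C(\delta+\varrho)^{-4}$. This follows from (2.2) and Hölder's inequality if $\varrho=0$, and from (2.7) otherwise.

Each of the four vectors $v,w,v\pm w$ takes a given value for at most $\nu^3$ quadruples. Thus $\langle\operatorname{tr}T^4\rangle\le C\nu^3\delta^{-4}$, and

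$$
N\ge c\,\nu\ge c\,\delta^{-2}\qquad\text{in class III.} \tag{3.5}
$$

### 3.3 One hidden layer with arbitrary profiles

In class IV the field $F$ is a sum of $N$ ridge functions. Nearly parallel ridges can cancel almost completely on $\mathbb D$, so we cannot estimate them one at a time. We will show that the integrals of $F$ along chords are small, and that a sum of few ridges with small chord integrals cannot oscillate enough to satisfy (2.6).

Write $\|\cdot\|$ for the norm of $L^2(\mathbb D,d^2z/\pi)$. The orthogonal projection onto ridge functions of direction $\theta$ averages along chords. The squared norm of the projection of $F$ is

$$
\mathcal E(\theta)=\frac1\pi\int_{-1}^1\frac{ds}{|I_{\theta,s}|}\Big(\int_{I_{\theta,s}}F\Big)^2,\qquad I_{\theta,s}=\{z\in\mathbb D:\operatorname{Re}(e^{-i\theta}z)=s\}. \tag{3.6}
$$

**Chord integrals.** Let $x_1,\dots,x_h$ be the values of $\delta F$ at consecutive points of spacing $\delta$ on a chord. For four of these points with successive index gaps $g_1,g_2,g_3$, (2.7) bounds the expectation of the product by

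$$
\frac{16}{g_1\min(g_1,g_2)\min(g_2,g_3)\,g_3}.
$$

The fourth elementary symmetric polynomial $e_4$ of the $x_j$ therefore obeys

$$
|\langle e_4\rangle|\le16h\sum_{g_2\le h}\Big(2+\frac{1+\log h}{g_2}\Big)^2\le Ch^2.
$$

With $s_k=\sum_jx_j^k$, Newton's identity reads

$$
24e_4=s_1^4-6s_1^2s_2+3s_2^2+8s_1s_3-6s_4.
$$

Using $|s_3|\le s_2^{3/2}$, $s_4\le s_2^2$ and Young's inequality, we get $s_1^4\le48e_4+Cs_2^2$. Condition (2.2) gives $\langle s_2^2\rangle\le Mh^2$, so $\langle s_1^4\rangle\le Ch^2$.

The integral along a chord $I$ is an average of such sums $s_1$ over the offset of the points. Hence

$$
\Big\langle\Big(\int_IF\Big)^4\Big\rangle\le C(|I|/\delta)^2
$$

for $|I|\ge\delta$. For shorter chords the same bound follows directly from (2.2). Minkowski's inequality in (3.6) now yields

$$
\langle\mathcal E(\theta)^2\rangle\le C\delta^{-2}\qquad\text{for every }\theta. \tag{3.7}
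$$

**Expansion on the disc.** Let $Z_{\alpha\beta}$, $\alpha,\beta\ge0$, be the orthonormal Zernike polynomials. The leading term of $Z_{\alpha\beta}$ is a positive multiple of $z^\alpha\bar z^\beta$. Let $U_k$ be the Chebyshev polynomials of the second kind.

We use the following facts from [13]. The functions $U_k(\operatorname{Re}(e^{-i\theta}z))$, $k\ge0$, form an orthonormal basis of the square-integrable ridge functions of direction $\theta$. Each is orthogonal to all polynomials of lower degree. Two of the same degree, with directions differing by $\vartheta$, have inner product $\sin((k+1)\vartheta)/((k+1)\sin\vartheta)$. Fourier expansion in $\theta$ then gives

$$
U_k(\operatorname{Re}(e^{-i\theta}z))=\frac1{\sqrt{k+1}}\sum_{\alpha+\beta=k}e^{-i(\alpha-\beta)\theta}Z_{\alpha\beta}(z).
$$

Consequently, if $F=\sum c_{\alpha\beta}Z_{\alpha\beta}$ has ridge directions $\theta_1,\dots,\theta_N$, there are numbers $b_{jk}$ such that

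$$
c_{\alpha,k-\alpha}=\sum_{j=1}^Nb_{jk}e^{-2i\alpha\theta_j},\qquad\mathcal E(\theta)=\sum_{k\ge0}\frac1{k+1}\Big|\sum_{\alpha=0}^kc_{\alpha,k-\alpha}e^{2i\alpha\theta}\Big|^2. \tag{3.8}
$$

The operator $-\bar\partial(1-|z|^2)\partial$ is symmetric and does not raise degrees. Its action on leading monomials shows that $Z_{\alpha\beta}$ is an eigenfunction with eigenvalue $\alpha(\beta+1)$. For a smooth real function $f$ with coefficients $f_{\alpha\beta}$, it follows that

$$
\mathcal Q(f)\equiv\int_{\mathbb D}(1-|z|^2)|\nabla f|^2\frac{d^2z}\pi=4\sum\alpha(\beta+1)|f_{\alpha\beta}|^2. \tag{3.9}
$$

The angular derivative gives $\sum(\alpha-\beta)^2|f_{\alpha\beta}|^2\le\||z|\nabla f\|^2$. Adding this to (3.9) shows that $\sum(\alpha+\beta)^2|f_{\alpha\beta}|^2\le\|\nabla f\|^2$. If $f_L$ denotes the part of $f$ of degree at most $L$, then

$$
\|f-f_L\|\le\|\nabla f\|/L. \tag{3.10}
$$

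**A rank inequality.** We claim that every real sum $F$ of $N$ ridge functions satisfies

$$
\mathcal Q(F_L)\le CN^{1/2}L^{5/2}\|\mathcal E\|_2,\qquad L\ge1, \tag{3.11}
$$

where $\|\cdot\|_2$ refers to $d\theta/2\pi$. For $q=1,2,4,\dots$ form the matrix

$$
\mathsf A_{(k,t),l}=c_{t+l,\,k-t-l},\qquad2q\le k<4q,\quad0\le t\le k-q,\quad0\le l\le q.
$$

By (3.8), every row lies in the span of the $N$ vectors $(e^{-2il\theta_j})_l$. So $\mathsf A$ has rank at most $N$, however close the directions are.

The coefficient $c_{\alpha\beta}$ occurs in $\mathsf A$ exactly $\min(\alpha,\beta,q)+1$ times. In this range of degrees, $\alpha(\beta+1)$ is at most $8q$ times that number. Thus

$$
\sum_{2q\le\alpha+\beta<4q}\alpha(\beta+1)|c_{\alpha\beta}|^2\le8q\operatorname{tr}\mathsf A^\dagger\mathsf A\le8q\sqrt N\,\|\mathsf A^\dagger\mathsf A\|_{\rm HS}.
$$

Now append the rows for all other $t\in\mathbb Z$, setting coefficients with a negative index to zero. This adds a positive semidefinite matrix to $\mathsf A^\dagger\mathsf A$, and cannot decrease its norm. The result is a Toeplitz matrix of size $q+1$, whose entries are Fourier coefficients of

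$$
\sum_{2q\le k<4q}\Big|\sum_\alpha c_{\alpha,k-\alpha}e^{2i\alpha\theta}\Big|^2\le4q\,\mathcal E(\theta).
$$

Parseval's identity gives $\|\mathsf A^\dagger\mathsf A\|_{\rm HS}\le4q\sqrt{q+1}\,\|\mathcal E\|_2$. Summing over dyadic $q\le L$ accounts for all degrees from $2$ to $L$. Degree zero does not contribute to (3.9), and degree one contributes $4|c_{10}|^2\le8\|\mathcal E\|_2$. This proves (3.11).

**Oscillation at the cutoff.** Choose a nonzero smooth $\kappa\ge0$ supported in $(1,2)$, and put

$$
\kappa_\delta(v)=\delta^{-2}\kappa(|v|/\delta)\cos(2\arg v).
$$

For $|z|\le1/2$, (2.6) gives

$$
\langle F(z)(\kappa_\delta*F)(z)\rangle\le-(2\pi-4)\,\delta^{-2}\int\kappa(r)\frac{dr}r.
$$

Let $\|\cdot\|_B$ be the norm restricted to $B=\{|z|\le1/2\}$. Since $\langle\|F\|^2\rangle\le C\delta^{-2}$ by (2.2), the Cauchy–Schwarz inequality implies

$$
\langle\|\kappa_\delta*F\|_B^2\rangle\ge c\,\delta^{-2}. \tag{3.12}
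$$

The kernel $\kappa_\delta$ has integral zero and range $2\delta\le1/4$. Hence $\|\kappa_\delta*F_L\|_B\le C\delta\,\mathcal Q(F_L)^{1/2}$.

To bound the remainder, pair it with a real $g\in L^2(B)$. The function $f=\kappa_\delta*g$ is smooth, is supported in $\mathbb D$, and has $\|\nabla f\|\le C\|g\|/\delta$. Since $\kappa_\delta$ is even, the pairing of $\kappa_\delta*(F-F_L)$ with $g$ equals that of $F$ with $f-f_L$. By (3.10),

$$
\|\kappa_\delta*F\|_B\le C\delta\,\mathcal Q(F_L)^{1/2}+\frac C{L\delta}\|F\|.
$$

Take $L=C_1/\delta$ with $C_1$ a large constant. Then (3.12) forces $\langle\mathcal Q(F_L)\rangle\ge c\delta^{-4}$. On the other hand, (3.7) and (3.11) bound this expectation by $CN^{1/2}\delta^{-7/2}$. We conclude that

$$
N\ge c\,\delta^{-1}\qquad\text{in class IV.} \tag{3.13}
$$

### 3.4 Ensembles that attain the bounds

Differentiated kernels require a smooth frequency cutoff, as noted in [8]. Let $\tau$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $\chi(\rho)=\tau(\rho/\Lambda)-\tau(\rho/2\epsilon)$, which is supported in $[\epsilon,\Lambda]$. With $v=z-w$, define

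$$
K_*(v)=\frac1\pi\int\frac{d^2W}{|W|^2}\,\chi(|W|)\cos\operatorname{Re}(Wv)=\Gamma(2\epsilon v)-\Gamma(\Lambda v). \tag{3.14}
$$

Here $\Gamma$ is the Fourier transform of $(1-\tau(|W|))/(\pi|W|^2)$. Integration by parts shows that $\Gamma$ and its derivatives decay faster than any power. Also, $\Gamma(v)+2\log|v|$ is smooth, because its Laplacian is smooth. Thus $K_*$ is $\gamma/2$-accurate when $\epsilon$ is a small constant and $\Lambda\delta$ a large constant. We discretize (3.14) in three ways.

**Random frequencies.** Take the Gaussian readout of [4,5], with $W_i$ uniform on the annulus, uniform phases, and features

$$
f_i=\sqrt{\frac{2(\Lambda^2-\epsilon^2)\chi(|W_i|)}N}\;\frac{\cos(\operatorname{Re}(W_iz)+c_i)}{|W_i|}.
$$

It lies in both Ia and Ib, and its covariance is $K_*$. With fixed-feature normal ordering, the generating function is

$$
e^{-c_0\sum_rp_r\cdot p_r/2}\,(\mathbb Ee^Q)^N,\qquad Q=\sum_{r<s}\mathcal J_r(f_1)\cdot\mathcal J_s(f_1).
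$$

On the polydisc of section 2 we have $|Q|\le C\Lambda^{2m}/N$. For $N\ge C\Lambda^{2m}$ this gives

$$
N\log\mathbb Ee^Q=\sum_{r<s}(K_*)_{rs}+O(\Lambda^{4m}/N).
$$

So (2.9) holds with $N=O(\delta^{-4m})$.

For tachyons alone ($m=0$), use the frequency law of [7,8], with density proportional to $\chi(|W|)/|W|^2$, and features of constant amplitude $\sqrt{2K_*(0)/N}$. Then $|Q|\le C\log(1/\delta)/N$. The same argument shows that $N=O(\log^2(1/\delta))$ suffices.

**Lattice frequencies.** Replace the integral in (3.14) by its Riemann sum over $\omega\mathbb Z^2$. Give each frequency a sine and a cosine with independent Gaussian weights. By Poisson summation, the resulting Gaussian field has covariance $\sum_{l\in\mathbb Z^2}K_*(v+2\pi l/\omega)$. The decay of $\Gamma$ makes this $\gamma$-accurate for a small constant $\omega$, uniformly in $\Lambda\ge1$. The width is $O(\delta^{-2})$.

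**Equally spaced directions.** Following the turning-bands method [17], take directions $2\pi j/N$. Give them independent stationary Gaussian profiles with covariance $\frac2N\int\chi(\rho)\cos(\rho s)\,d\rho/\rho$. By the Jacobi–Anger expansion, the covariance of the field differs from $K_*$ by

$$
2\operatorname{Re}\sum_{l\ne0}i^{lN}\int\chi(\rho)J_{lN}(\rho|v|)\,e^{ilN\arg v}\,\frac{d\rho}\rho.
$$

Each $\partial$ or $\bar\partial$ shifts the index by one and supplies a factor $\pm\rho/2$. Since $|J_k(x)|\le(ex/2|k|)^{|k|}$, the difference and its first $2m$ derivatives are exponentially small in $\Lambda$ once $N\ge6\Lambda+2m$. So $O(\delta^{-1})$ ridges suffice. This example uses the freedom in class IV to choose the profiles at random.

The last two fields are Gaussian with $\langle|\nabla X|^2\rangle=O(\Lambda^2)$, so they obey (2.2) for a large constant $M$. Collecting the bounds, we obtain:

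**Theorem 1.** *Fix $D\ge2$, $m\ge1$, $n\ge4$, $P>0$, $0<\eta\le1/4$ and a sufficiently large $M$. As $\delta\to0$, the least width of an ensemble that resolves $\delta$ is $\Theta(\delta^{-4m})$ in classes Ia and Ib, $\Theta(\delta^{-2})$ in classes II and III, and $\Theta(\delta^{-1})$ in class IV. The lower bounds hold for every fixed $M$.*

## 4 A deep ensemble of logarithmic size

We first write a Gaussian field as a sum of localized bumps. We then let a small network compute the coefficient of whichever bump contains the input point.

### 4.1 A multiscale Gaussian field

Choose a smooth real $\varphi$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\varphi(x-k)^2=1$. Put $\psi(x+iy)=\varphi(x)\varphi(y)$. For a positive integer $R$, let $W_{ab}=2^{a/R}e^{2\pi ib/R}$ with $0\le a,b<R$, and define

$$
k_R(z,w)=\frac{2\log2}{R^4}\sum_{a,b}\sum_{u\in R^{-1}\mathbb Z^2}\psi(W_{ab}z-u)\,\psi(W_{ab}w-u).
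$$

This is a Riemann sum for

$$
k(z,w)=2\int_1^2h(\lambda(z-w))\frac{d\lambda}\lambda,
$$

where $h$ is the rotation average of the autocorrelation of $\psi$. In particular $h(0)=1$.

Both kernels vanish for $|z-w|\ge3$, and both equal $2\log2$ on the diagonal. Their difference and its first $2m+1$ derivatives are $O(1/R)$, uniformly on $\mathbb C^2$. To see the uniformity, first replace the sum over $u$ by an integral. The result depends only on $W_{ab}(z-w)$, and one can then replace the sum over $a,b$.

Let $j_1$ be the least integer with $2^{j_1}\ge3/\delta$, and set

$$
K(z,w)=\sum_{j=-j_0}^{j_1}k_R(2^jz,2^jw).
$$

At separation $r\ge\delta$, only scales with $2^jr<3$ contribute. Replacing $k_R$ by $k$ changes a derivative of order $l\ge1$ by at most $CR^{-1}\sum_{2^jr<3}2^{jl}\le CR^{-1}r^{-l}$. For $l=0$, agreement on the diagonal gives the bound $CR^{-1}\sum_{2^jr<3}2^jr\le C/R$. The errors therefore do not accumulate over scales.

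After the replacement, the kernel is

$$
2\int_{2^{-j_0}}^\infty h(\lambda(z-w))\frac{d\lambda}\lambda=G(z,w)+c_0+2\int_0^1\big(1-h(2^{-j_0}s(z-w))\big)\frac{ds}s
$$

for a constant $c_0$. The last term and its derivatives are $O(2^{-j_0})$ on $\mathbb D^2$. So $K$ is $\gamma$-accurate for suitable $R$ and $j_0$ independent of $\delta$. It is the covariance of

$$
X_G^\mu(z)=\frac{\sqrt{2\log2}}{R^2}\sum_W\sum_{u\in R^{-1}\mathbb Z^2}\xi^\mu_{W,u}\,\psi(Wz-u). \tag{4.1}
$$

Here the $\xi$ are independent standard Gaussians, and $W=2^jW_{ab}$ takes $O(\log(1/\delta))$ values.

### 4.2 Neural computation of the coefficients

Split the lattice in (4.1) into $(4nR)^2$ cosets $u_0+4n\mathbb Z^2$. Fix a triple $(\mu,W,u_0)$ and write $x+iy=(Wz-u_0)/(4n)$. We need three functions:

- the periodic bump $b(x)=\sum_k\varphi(4n(x-k))$;
- a smooth staircase $s$, equal to $k$ on $[k-\frac14,k+\frac14]$ for each integer $k$;
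- the $1$-periodic extension $g$ of the standard normal quantile function, with $g=0$ at the integers.

With independent weights $\theta_{kl}$ uniform on $[0,1]$, define

$$
Y(z)=b(x)\,b(y)\;g\Big(\sum_{k,l=0}^{n-1}\theta_{kl}\,s(x+ly)^k\Big). \tag{4.2}
$$

Products can be formed from squares, using $4AB=(A+B)^2-(A-B)^2$. The first hidden layer computes $b(x)$, $b(y)$ and the powers $s(x+ly)^k$. The second computes $g(\cdots)$ and $(b(x)\pm b(y))^2$. The third forms the remaining product with two squares. This takes $n^2+7$ neurons.

Where $b(x)b(y)\ne0$, there is a unique $v\in\mathbb Z^2$ with $|x-v_1|,|y-v_2|<1/(4n)$. There $s(x+ly)=v_1+lv_2$ for all $l<n$. Hence

$$
Y(z)=\sum_{v\in\mathbb Z^2}g(\phi_v)\,\psi(Wz-u_0-4nv),\qquad\phi_v=\sum_{k,l}\theta_{kl}(v_1+lv_2)^k.
$$

In particular, $Y$ is smooth even though $g$ is singular.

At any $n$ distinct sites $v^{(r)}$, the $\phi_v$ are independent and uniform modulo $1$. Indeed, for integers $e_r$, the expectation of $\exp(2\pi i\sum_re_r\phi_{v^{(r)}})$ vanishes unless

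$$
\sum_re_r\big(v_1^{(r)}+lv_2^{(r)}\big)^k=0\qquad\text{for all }k,l<n.
$$

By the Vandermonde determinant, these powers span all polynomials of degree less than $n$. A product of $n-1$ affine functions isolates any one site. So the condition forces every $e_r$ to vanish. The variables $g(\phi_v)$ are therefore $n$-wise independent standard Gaussians.

Define $X^\mu$ by summing independent copies of (4.2) over $(W,u_0)$, with the prefactor in (4.1). A small neighbourhood of a point meets at most one bump from each copy. Near any $n$ points, $X$ thus involves at most $n$ coefficients from each copy, and has the same law as $X_G$. Finally, $\langle|\nabla X_G|^2\rangle\le C\sum_{j\le j_1}4^j\le C\delta^{-2}$. We have proved:

**Theorem 2.** *Fix $D,m,n,P,\eta$. The network above has three hidden layers, $O(\log(1/\delta))$ neurons, weights of size $O(1/\delta)$, and a finite set of activations independent of $\delta$. It obeys (2.2) for a constant $M$, and it resolves $\delta$ with nonrandom counterterms. At any $n$ points, the field and all its derivatives have exactly the joint law of the Gaussian field (4.1).*

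The last statement holds at every level and every momentum. For up to $n$ insertions, the only error is the difference between $K$ and the logarithm.

## 5 Neural D$p$-branes and correlators on the disk

### 5.1 The image construction

Let $p\ge1$, and let $\mathsf R$ be the diagonal matrix with entries $+1$ in the $p+1$ Neumann directions and $-1$ in the others. Directions $1$ and $2$ are Neumann. For a brane at the origin, the field of [5] on the upper half-plane is

$$
X_{Dp}(z)=\frac{X(z)+\mathsf RX(\bar z)}{\sqrt2}.
$$

A source for $X_{Dp}$ with data $(p_r,\zeta,\tilde\zeta)$ splits into two sources for $X$. The source $\mathcal J'$ sits at $z_r$ with data $(p_r,\zeta,\tilde\zeta)/\sqrt2$. The source $\mathcal J''$ sits at $\bar z_r$ with data $(\mathsf Rp_r,\mathsf R\tilde\zeta,\mathsf R\zeta)/\sqrt2$.

Bulk vertices are generated by $[e^{\mathcal J'}][e^{\mathcal J''}]$, and boundary vertices by $[e^{\mathcal J'+\mathcal J''}]$. For the free field this gives the standard disk correlators, with propagator $G(z,w)+\mathsf RG(z,\bar w)$ and each bulk vertex contracted with its own image. The doubled momenta sum to zero exactly when momentum is conserved along the brane.

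We say that the brane *resolves $\delta$* if (2.4) holds for these correlators. Both $d_r$ and $\mathrm{KN}$ are computed from the insertion points together with their images, all lying in $\mathbb D$.

### 5.2 Width bounds on the disk

Run the constructions of sections 3.4 and 4 with $2n$ and $2P$ in place of $n$ and $P$. Disk sources with components bounded by $d_r^k$ give plane sources inside the polydisc of (2.9). Cauchy's estimate therefore carries all the upper bounds over to the brane.

For the lower bounds in classes II–IV, place bulk insertions in $|z-i/2|\le1/4$ and rescale this disc to $\mathbb D$. The image terms and their derivatives are bounded there. Thus (2.5) is unchanged, while (2.2), (2.7) and (3.1) hold with different constants.

Estimate (2.6) acquires an additive $O(1)$. We used it only at separations up to $2\delta$, and with strict margins, so this is harmless for small $\delta$. The components $X_{Dp}^1$ and $X_{Dp}^2$ share $N$ features in class II, and have at most $2N$ neurons in classes III and IV. Hence (3.2), (3.5) and (3.13) persist.

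For a Gaussian readout of i.i.d. cosine features with independent uniform phases, boundary insertions alone give the stronger bound. On the real axis,

$$
\partial^mX_{Dp}^\mu(x)=\sum_ia_i^\mu h_i(x),\qquad\mu=1,2,
$$

where $h_i=\sqrt2\operatorname{Re}\partial^mf_i$ is a cosine with a uniform phase. Call its squared amplitude $U_i$. The two-point function at distance $\delta$ gives $N\,\mathbb EU_1\ge c\delta^{-2m}$.

The boundary vertex $O=\frac12(\partial^mX_{Dp}^1+i\partial^mX_{Dp}^2)^2$ is traceless and receives no subtraction. As in (3.3),

$$
C\ge\langle O(0)\overline{O(1)}\rangle=2\,\mathbb E\Big(\sum_ih_i(0)h_i(1)\Big)^2\ge\frac N4\,\mathbb EU_1^2.
$$

So (3.4) follows once more, and we obtain:

**Theorem 3.** *Take the parameters of Theorem 1 and $p\ge1$. The least width of an image D$p$-brane that resolves $\delta$ is $\Theta(\delta^{-4m})$ for Gaussian readouts of i.i.d. cosine features with independent uniform phases. It is $\Theta(\delta^{-2})$ when the underlying field is in class II or III, and $\Theta(\delta^{-1})$ when it is in class IV. The deep network of section 4 needs only $O(\log(1/\delta))$ neurons.*

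## 6 Conclusions and outlook

With smooth cutoffs, the ensemble and normal ordering of [5] reproduce excited correlators at a width of order $\delta^{-4m}$. No other i.i.d. ridge features under a Gaussian readout improve this exponent. Choosing the frequencies on a lattice lowers it to $2$, which is optimal for Gaussian readouts of any depth. Under the moment bound (2.2), no single hidden layer goes below $1$. Three hidden layers with fixed output weights remove the power law.

These results concern matter correlators, uniformly in the insertion points. The graviton used in section 3.1 is on shell, but the linear bulk vertices and the higher-derivative vertices used in the lower bounds are not. Integrated on-shell amplitudes may converge at smaller width, since integration can suppress the configurations that drive the bounds. Finding that width is a natural next problem. We also leave open the optimal dependence on the accuracy $\eta$, and whether exact Gaussianity at logarithmic size is possible with two hidden layers.
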